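# Sharp Target-Risk Intervals from Weak Labels: A Digit Expansion, Not a Selection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the observed-fiber theorem, which gives the exact set of target risks compatible with weak labels under covariate shift. Its existing proof interpolates between measurable optimizers of two linear programs, and the existence of those optimizers is taken as a hypothesis. We prove the full theorem without that hypothesis and without a selection theorem. We append the loss to the channel as an extra row and expand the desired vector of conditional means in a geometric series whose digits are clean labels. The pigeonhole principle supplies each digit, and the digit at a random position is a clean label with the required weak-label law and risk. The simplification concerns the complete argument, selection included. If measurable optimizers are granted for free, the original proof remains shorter.

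## 1 Introduction

An evaluator who sees only weak labels may be unable to tell apart clean-label models with different risks. The basic question is which risk values remain possible.

Let $Y\in\{1,\dots,k\}$ be the clean label and $Z\in\{1,\dots,J\}$ the weak label. At a covariate value $x$, write $K_x$ for the channel from $Y$ to $Z$ and $r_x$ for the conditional law of $Z$. With $\Delta_k$ the probability simplex, the clean posteriors that explain the observations form the *observed fiber*

$$\Gamma_x=\{p\in\Delta_k:K_xp=r_x\}. \tag{1.1}$$

The main theorem of *Target-Risk Identification and Honest Inference from Weak Labels* (Anonymous, Theorem 3.1), which we call the source paper, states that the possible risks form a closed interval. Its endpoints are the target averages of the smallest and largest expected loss on $\Gamma_x$.

Containment in this interval is immediate. The work lies in attaining its points, which requires choosing a posterior in every fiber, measurably in $x$. The source paper places this step in its Assumption 2.1, which postulates measurable optimal values and measurable minimizers and maximizers. We call that postulate the *selection clause*. Its standard justification is the measurable maximum theorem.

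We replace it with one observation: **a probability vector on $k$ labels has an entry of at least $1/k$.** A fixed amount of mass can therefore always be assigned to some label, leaving a rescaled problem of the same form. Repeating this assigns all the mass. Each choice is among only $k$ options, so taking the first admissible option makes it measurable.

**Contributions.** First, we prove the observed-fiber theorem at full strength from this observation, a geometric series, and compactness of the simplex. One construction reaches endpoints and interior points alike, with no optimizers to find or interpolate. Second, we show that the construction realizes every measurable conditional risk between the pointwise bounds. The selection clause thus becomes a corollary.

**Scope.** We treat the population identification theorem, which the source paper names as its main contribution. The theorem is due to that paper, and the digit expansion is known in fractal geometry (Section 5). Our contribution is the proof that joins them. We do not revisit the source paper's finite-sample results.

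## 2 Setup

Let $\mathcal X$ be a measurable space. The evaluator knows the source law $P_{XZ}$, the target covariate law $Q_X$, and the column-stochastic channel

$$K_x(z,y)=P(Z=z\mid X=x,Y=y).$$

Put $r_x=P(Z=\cdot\mid X=x)$. For a fixed predictor $f$ and loss $\ell$, let $L_f(x)\in\mathbb R^k$ have entries $\ell(f(x),y)$.

**Assumption 2.1 (Regularity and overlap).** *The maps $x\mapsto K_x$, $r_x$, $L_f(x)$ are measurable, and $\Gamma_x\ne\emptyset$ for $P_X$-almost every $x$. Moreover,*

$$Q_X\ll P_X,\qquad \int\|L_f(x)\|_\infty\,dQ_X(x)<\infty. \tag{2.1}$$

On a measurable $P_X$-null set containing all $x$ with an empty fiber, reset $r_x$ to the first column of $K_x$. This changes neither $P_{XZ}$ nor, by overlap, any $Q_X$-integral. We may therefore take every fiber to be nonempty.

A *compatible model* consists of a source law for $(X,Y,Z)$ and a target law for $(X,Y)$ that reproduce $(P_{XZ},Q_X,K)$ and satisfy exact covariate shift. The last condition means that the source posterior $p_x$ of $Y$ is also its target posterior for $Q_X$-almost every $x$. The model's target risk is then

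$$R_Q(f)=\int L_f(x)^\top p_x\,dQ_X(x). \tag{2.2}$$

The *sharp identified set* $\mathcal I(f)$ is the set of these risks over all compatible models. The risk is *point identified* if $\mathcal I(f)$ is a singleton.

This is the setting of the source paper, except that we omit the selection clause and do not require $\mathcal X$ to be standard Borel.

## 3 Identification by Digit Expansion

Each fiber is nonempty and compact, so we can define

$$\underline r_f(x)=\min_{p\in\Gamma_x}L_f(x)^\top p,\qquad \overline r_f(x)=\max_{p\in\Gamma_x}L_f(x)^\top p. \tag{3.1}$$

**Theorem 3.1 (Sharp interval without the selection clause).** *Under Assumption 2.1, the functions $\underline r_f$ and $\overline r_f$ are measurable and $Q_X$-integrable, and*

$$\mathcal I(f)=\left[\int\underline r_f\,dQ_X,\ \int\overline r_f\,dQ_X\right]. \tag{3.2}$$

*In particular, point identification holds exactly when $p\mapsto L_f(x)^\top p$ is constant on $\Gamma_x$ for $Q_X$-almost every $x$.*

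The proof is in Appendix A.1. It treats the loss as one more channel coordinate, through the *lifted columns* and their convex hull:

$$a_y(x)=\big(K_x(\cdot,y),\ \ell(f(x),y)\big)\in\mathbb R^{J+1},\qquad H_x=\operatorname{conv}\{a_1(x),\dots,a_k(x)\}. \tag{3.3}$$

Matching the weak law and having conditional risk $u(x)$ then become a single requirement:

$$\mathbb E[a_Y(X)\mid X=x]=(r_x,u(x)).$$

We meet it by writing the right side as $\sum_{n\ge0}\theta(1-\theta)^n a_{y_n(x)}(x)$ and taking $Y=y_N(X)$, where $N$ is an independent geometric variable.

**Corollary 3.2 (Selections and endpoints).** *Suppose Assumption 2.1 holds.*

*(i) For every measurable $u$ with $\underline r_f\le u\le\overline r_f$, there is a measurable map $x\mapsto p_x\in\Gamma_x$ with $L_f(x)^\top p_x=u(x)$. In particular, the selection clause holds.*

*(ii) If a compatible model attains the lower (upper) endpoint of (3.2), its posterior is a minimizer (maximizer) in (3.1) for $Q_X$-almost every $x$.*

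Part (ii) explains why we count selection as part of the proof. Up to target-null sets, assuming measurable optimizers amounts to assuming that the two endpoints are attained.

## 4 Numerical Illustration

We use the channel and loss from Example 5.3 of the source paper. Their lifted columns are

$$a_1=(1,0,0),\qquad a_2=(0,1,0),\qquad a_3=(\tfrac12,\tfrac12,1),$$

so $H=\{(s,1-s,t):0\le t\le2\min(s,1-s)\}$. To realize weak law $(\frac12,\frac12)$ and risk $\frac13$, take $\theta=\frac13$ and start from $b_0=(\frac12,\frac12,\frac13)$. At step $n$, choose the first label $y_n$ for which $b_{n+1}=(3b_n-a_{y_n})/2$ lies in $H$.

| $n$ | remainder $b_n$ | digit $y_n$ | mass assigned |
|---|---|---|---|
| 0 | $(1/2,\ 1/2,\ 1/3)$ | 1 | $1/3$ |
| 1 | $(1/4,\ 3/4,\ 1/2)$ | 2 | $2/9$ |
| 2 | $(3/8,\ 5/8,\ 3/4)$ | 3 | $4/27$ |
| 3 | $(5/16,\ 11/16,\ 5/8)$ | 2 | $8/81$ |

After four steps the labels have masses $(27,26,12)/81$. The masses converge to $(\frac13,\frac13,\frac13)$, the unique posterior with the requested weak law and risk.

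## 5 Related Work

**Partial identification.** Molinari (2008) bounds features of misclassified distributions by constrained optimization, and Polo et al. (2024) bound performance under weak supervision. Averages of conditional linear programs are studied by Ben-Michael (2025), who sets measurability issues aside, and by Khandamiryan and Semenova (2026). Abstractly, (3.2) computes a set-valued integral in the sense of Aumann (1965). The closest proof is Appendix B.1 of the source paper. Our containment step and final point-identification step are the same as there. The attainment step is different.

**Measurable selection.** There are three established ways to supply the step that the source paper assumes.

- *General selection theory.* One verifies that $x\mapsto\Gamma_x$ is a measurable correspondence and applies the measurable maximum theorem (Aliprantis and Border, 2006, Chapter 18), which rests on Kuratowski and Ryll-Nardzewski (1965). Wang and Chau (2026) take this route for risks over sets of label distributions.
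- *Bases.* One shows that an optimal basic solution exists and partitions $\mathcal X$ according to which submatrix is invertible, feasible, and optimal. This is the classical approach in stochastic linear programming (see Kall, 1976).
- *Lexicographic choice.* One optimizes the coordinates in turn and proves each optimum measurable over the set left by its predecessors. This is the method of Filippov's implicit function lemma (Filippov, 1962).

Our construction needs no theory of correspondences, no ranks or bases, and no nested optimization. It repeats one yes-or-no test: whether a vector lies in $H_x$. Solving measurably for a prescribed value is Filippov's viewpoint, and Corollary 3.2(i) is a special case of known selection results. Taking the first admissible index is also a standard device, used in the usual proof of the Kuratowski–Ryll-Nardzewski theorem.

**Digit expansions.** Greedy expansions in non-integer bases go back to Rényi (1957). The covering of a simplex by shrunken copies of itself, with the resulting expansions, appears in Broomhead et al. (2004). Sidorov (2007, Proposition 2.4) treats general polytopes. Choosing digits by a fixed priority gives the *top address* of an iterated function system (see Barnsley and de Wit, 2025). We borrow this construction and prove the easy case that we need. We know of no earlier use of it to prove sharpness of an identified set.

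## 6 Limitations and Broader Impact

Our claim of simplicity is limited in two ways. First, a reader who accepts the selection clause as a hypothesis can finish by convex interpolation in a few lines, as the source paper does. We have not shortened that conditional argument. Second, among complete proofs, the saving over general selection theory is substantial, but a specialized basis or lexicographic argument can also be written briefly. Against those two, the gain lies in more elementary ingredients rather than in length.

The construction uses finiteness of the clean label set. It is an existence argument, and the endpoints are still best computed by linear programming. In applications it removes one condition to be checked, while the interval still depends on a correct channel, overlap, and covariate shift.

## 7 Reproducibility Statement

Appendix A contains complete proofs and uses no result from the cited works. The table in Section 4 is exact and can be checked by hand.

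## References

Charalambos D. Aliprantis and Kim C. Border. *Infinite Dimensional Analysis*. Springer, third edition, 2006.

Anonymous. Target-risk identification and honest inference from weak labels: The observed fiber, not the row space. Manuscript under review.

Robert J. Aumann. Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications*, 12(1):1–12, 1965.

Michael F. Barnsley and Corey de Wit. Tilings from tops of overlapping iterated function systems. arXiv:2504.11710, 2025.

Eli Ben-Michael. Partial identification via conditional linear programs: Estimation and policy learning. arXiv:2506.12215, 2025.

David Broomhead, James Montaldi, and Nikita Sidorov. Golden gaskets: Variations on the Sierpiński sieve. *Nonlinearity*, 17:1455–1480, 2004.

A. F. Filippov. On certain questions in the theory of optimal control. *Journal of SIAM, Series A: Control*, 1:76–84, 1962.

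Peter Kall. *Stochastic Linear Programming*. Springer, 1976.

Gevorg Khandamiryan and Vira Semenova. Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359, 2026.

Kazimierz Kuratowski and Czesław Ryll-Nardzewski. A general theorem on selectors. *Bulletin de l'Académie Polonaise des Sciences*, 13:397–403, 1965.

Francesca Molinari. Partial identification of probability distributions with misclassified data. *Journal of Econometrics*, 144(1):81–117, 2008.

Felipe Maia Polo, Subha Maity, Mikhail Yurochkin, Moulinath Banerjee, and Yuekai Sun. Weak supervision performance evaluation via partial identification. In *Advances in Neural Information Processing Systems 37*, 2024.

Alfréd Rényi. Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae*, 8:477–493, 1957.

Nikita Sidorov. Combinatorics of linear iterated function systems with overlaps. arXiv:math/0703607, 2007.

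Kaizheng Wang and Siu Lun Chau. Epistemic learning from imprecise annotation. arXiv:2609.34285, 2026.

## A Proofs

### A.1 Proof of Theorem 3.1

**Containment.** For each real $t$, the set

$$\{(K,r,L):Kp=r\text{ and }L^\top p\le t\text{ for some }p\in\Delta_k\}$$

is closed: along a convergent sequence in it, the witnesses $p$ have a convergent subsequence. Its preimage under $x\mapsto(K_x,r_x,L_f(x))$ is $\{\underline r_f\le t\}$, so $\underline r_f$ is measurable. Negating the loss gives the same for $\overline r_f$. Both are bounded in absolute value by $\|L_f\|_\infty$, hence integrable.

In a compatible model, $p_x\in\Gamma_x$ holds $P_X$-almost everywhere, and so $Q_X$-almost everywhere. By (2.2), its risk lies in the interval in (3.2).

**Expansion.** Let $u$ be measurable with $\underline r_f\le u\le\overline r_f$. By (3.1) and (3.3), the convex set $H_x$ contains $(r_x,\underline r_f(x))$ and $(r_x,\overline r_f(x))$. It therefore contains $b_0(x)=(r_x,u(x))$.

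Fix $\theta\in(0,1)$ with $\theta\le1/k$, and suppress $x$. If $b_n\in H$, then $b_n$ is a convex combination of $a_1,\dots,a_k$ in which some weight is at least $\theta$. Subtracting $\theta$ from that weight and renormalizing shows that

$$\frac{b_n-\theta a_y}{1-\theta}\in H\quad\text{for some }y. \tag{A.1}$$

Let $y_n$ be the least $y$ for which this membership holds, and let $b_{n+1}$ be the corresponding point of $H$. Then $b_n=\theta a_{y_n}+(1-\theta)b_{n+1}$. Iterate this identity. Since $H$ is bounded, the remainder $(1-\theta)^nb_n$ tends to zero, and so for every $x$,

$$(r_x,u(x))=\sum_{n\ge0}\theta(1-\theta)^n\,a_{y_n(x)}(x). \tag{A.2}$$

The set $\{(a_1,\dots,a_k,b):b\in\operatorname{conv}\{a_1,\dots,a_k\}\}$ is closed, by the same subsequence argument as above. Thus, if $b_n$ is measurable in $x$, each of the $k$ tests in (A.1) holds on a measurable set, which makes $y_n$ and $b_{n+1}$ measurable. By induction, every $y_n$ is measurable.

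**Attainment.** Draw $X$ from $P_X$ in the source and from $Q_X$ in the target. In both populations, draw $N$ independently with $\mathbb P(N=n)=\theta(1-\theta)^n$ for $n\ge0$, and set

$$Y=y_N(X).$$

In the source, draw $Z$ from $K_X(\cdot,Y)$. The two populations share one rule for $Y$, so covariate shift holds. The first $J$ coordinates of (A.2) say that $Z$ has conditional law $r_x$, so the model is compatible. The last coordinate says that its conditional risk is $u(x)$, so its target risk is $\int u\,dQ_X$. The choices $u=(1-\lambda)\underline r_f+\lambda\overline r_f$, for $\lambda\in[0,1]$, give every point of the interval in (3.2).

Finally, the interval is a singleton exactly when the nonnegative function $\overline r_f-\underline r_f$ has integral zero, that is, vanishes $Q_X$-almost everywhere. By (3.1), this is the stated constancy condition. ∎

### A.2 Proof of Corollary 3.2

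For (i), set $p_x(y)=\sum_{n\ge0}\theta(1-\theta)^n\mathbf 1\{y_n(x)=y\}$. This is a measurable probability vector, and (A.2) reads $K_xp_x=r_x$ and $L_f(x)^\top p_x=u(x)$. Taking $u=\underline r_f$ and $u=\overline r_f$ gives the two selections.

For (ii), at the lower endpoint the function $L_f(x)^\top p_x-\underline r_f(x)$ is nonnegative $Q_X$-almost everywhere and has integral zero. It therefore vanishes $Q_X$-almost everywhere. The upper endpoint is symmetric. ∎
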